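# SINGLE-ORIGIN DEMAND ESTIMATION AND STOCHASTIC GAMES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Estimating travel demand from traffic counts in a congested network is a nonconvex inverse complementarity problem. We determine its complexity for networks with one origin, when the weighted maximum error is minimized and the demand at the observed locations is unknown and bounded only from below. The network and the set of counters are otherwise arbitrary. For strictly increasing piecewise linear travel times, finding a global optimum is polynomially equivalent to solving simple stochastic games. The decision problem therefore lies in NP ∩ coNP, and a recently announced algorithm for games yields a global optimum in quasi-polynomial time. An active set method, combined with bisection, also finds a global optimum and needs no nondegeneracy assumption. The reduction to games extends to power-law travel times of bounded degree and $L$-bit accuracy if the arcs leaving the origin are counted. The problem becomes NP-hard with a second origin, with one counted arc that ends at a node of known demand, or with $l_1$ or $l_2$ errors.

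**Keywords.** Inverse Complementarity Problem, OD-demand Estimation, Global Optimization, Active Set Method, Simple Stochastic Game

## 1 Introduction

Traffic flows are easy to count, but the demand that causes them has to be inferred. In a congested network the routes depend on the demand, so an estimate must determine the demand and the set of used arcs together. This leads to an optimization problem with complementarity constraints. Scholtes [17] extended the simplex and active set methods to such problems in order to obtain at least a local optimum. For global optimization he suggested branch-and-bound, and he remarked that a local solution may be all that can be expected for large instances.

The literature supports this caution. Exact counts on all arcs reveal the travel times and make the problem convex [14]. For partial or inexact counts there are bilevel heuristics [11, 21] and convex approximations [19], which do not guarantee a global optimum. Inverse optimization with noisy data is NP-hard in general [5], and so is the verification of local optimality in bilevel programming [20].

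We show that a natural class of demand estimation problems is nonconvex and yet can be solved globally. In this class all trips share an origin, the largest weighted error is minimized, and the demand at the ends of counted arcs and at nodes with observed travel times has no upper bound. Reversing the arcs gives the case of a common destination, as in commuting to a centre or in an evacuation. Our main result, Theorem 7, states that for strictly increasing piecewise linear travel times this problem is polynomially equivalent to Condon's simple stochastic games [9]. It is thus not NP-hard unless NP = coNP, and the algorithm in the recent preprint [15] solves it exactly in quasi-polynomial time. Conversely, a polynomial method for it would solve simple stochastic games in polynomial time. The restrictions on the origins, the error measure and the demand bounds are all needed, since dropping any one of them gives an NP-hard problem.

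The positive results come from describing an equilibrium by its travel times instead of its demand. The componentwise minimum of two travel time vectors that fit the data fits them again. This combines the monotonicity of network equations [16] with the least element idea of [10]. The connection between sets closed under minima and mean payoff games is due to [2, 3, 8]. In particular, Bodirsky and Mamino [8] placed a general class of such constraint problems in NP ∩ coNP. What is new here, to our knowledge, is that an inverse traffic equilibrium problem has this structure, that it is as hard as the games themselves, and that the reduction extends to nonlinear travel times.

Section 2 states the model and Section 3 describes the demands that fit given data. Section 4 presents the active set method and a simple approximation method. Section 5 contains the equivalence with games and the hardness results. Section 6 treats nonlinear travel times, and Section 7 collects some extensions. Proofs are in the appendix.

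## 2 Demand estimation with a single origin

Let $(V,A)$ be a network with $n$ nodes, $m$ arcs and an origin $o$. There are no loops, no arc enters $o$, every node can be reached from $o$, and travellers may use any path. The travel time on arc $a$ is a function $c_a(f_a)$ of its flow. We assume throughout that $c_a$ is continuous, strictly increasing and unbounded, with $c_a(0)>0$. Convexity is not required.

A demand vector $T\ge 0$ specifies the number of trips from $o$ to each node $j\ne o$. It induces a unique Wardrop equilibrium arc flow $f(T)$, cf. [6]. We write $u_j(T)$ for the resulting minimal travel time from $o$ to $j$. In terms of arcs, Wardrop's condition reads

$$\min\{f_a,\;c_a(f_a)+u_i-u_j\}=0,\qquad a=(i,j)\in A. \tag{1}$$

The nodes other than $o$ are divided into *zones*, whose demand is unknown, and *junctions*, whose demand is known and typically zero. Given a vector $b\ge0$, we call $T$ *admissible* if $T_j\ge b_j$ at zones and $T_j=b_j$ at junctions.

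We observe counts $\hat f_a$ on a set $\hat A$ of arcs and, possibly, travel times $\hat u_j$ to a set $\hat V\subseteq V\setminus\{o\}$ of nodes. With positive weights $\alpha_a,\beta_j$, the *estimation problem* is

$$\min_{T\text{ admissible}}\; d(T),\qquad d(T)=\max\Big\{\max_{a\in\hat A}\alpha_a|f_a(T)-\hat f_a|,\ \max_{j\in\hat V}\beta_j|u_j(T)-\hat u_j|\Big\}. \tag{2}$$

This is a maximum norm version of the model in [17], in which prior information on the demand enters only through $b$. For $\epsilon\ge0$ let $\mathcal T(\epsilon)$ be the set of admissible $T$ with $d(T)\le\epsilon$. The *consistency problem* asks whether $\mathcal T(\epsilon)$ is nonempty.

Except in Section 5.3 we make the following assumption.

**Assumption Z.** *Every node in $\hat V$ and every end node of an arc in $\hat A$ is a zone or the origin.*

If trips may end anywhere, this holds for every placement of the counters.

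The set $\mathcal T(\epsilon)$ need not be convex. Take the arcs $(o,1),(o,2),(1,3),(2,3)$ with travel times $1+f_a$, three zones, $b=0$, and the single observation $\hat u_3=10$. The demands $(6,11,1)$ and $(11,6,1)$ fit exactly, with travel times $(8,12,10)$ and $(12,8,10)$. Their average gives $u_3=11.5$. However, the minimum $(8,8,10)$ of the two time vectors belongs to the demand $(6,6,2)$, which fits again. The next section shows that this is a general phenomenon.

## 3 The demands that fit the data

### 3.1 The label picture

Put $g_a(s)=c_a^{-1}(s)$ for $s\ge c_a(0)$ and $g_a(s)=0$ otherwise. The function $g_a$ is continuous and nondecreasing, and (1) is equivalent to $f_a=g_a(u_j-u_i)$. Any vector $u\in\mathbb R^V$ of *labels* thus determines arc flows, with net inflows

$$N_j(u)=\sum_{a=(i,j)}g_a(u_j-u_i)-\sum_{a=(j,k)}g_a(u_k-u_j),\qquad j\neq o .$$

**Lemma 1** *Let $T\ge0$ and $u_o=0$. Then $u=u(T)$ if and only if $N(u)=T$ and every node $j\ne o$ has an entering arc $a=(i,j)$ with $u_j\ge u_i+c_a(0)$.*

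We now relax the equations at the junctions to inequalities and write the consistency problem in terms of labels. Each inequality is assigned to a node, called its *owner*:

$$
\begin{array}{rlll}
b_j-N_j(u)\le0, & j\ne o, & \text{owner } j, & \text{(3a)}\\
\min_{a=(i,j)}\{u_i-u_j+c_a(0)\}\le0, & j\ne o, & \text{owner } j, & \text{(3b)}\\
\hat f_a-\epsilon/\alpha_a-g_a(u_j-u_i)\le0, & a=(i,j)\in\hat A, & \text{owner } j, & \text{(3c)}\\
g_a(u_j-u_i)-\hat f_a-\epsilon/\alpha_a\le0, & a=(i,j)\in\hat A, & \text{owner } i, & \text{(3d)}\\
u_o-u_j+\hat u_j-\epsilon/\beta_j\le0, & j\in\hat V, & \text{owner } j, & \text{(3e)}\\
u_j-u_o-\hat u_j-\epsilon/\beta_j\le0, & j\in\hat V, & \text{owner } o. & \text{(3f)}
\end{array}
$$

Let $S(\epsilon)$ be the set of solutions of (3) with $u_o=0$.

### 3.2 Monotone systems

We call a finite system of inequalities *monotone* if each has the form $\varphi\le0$, where $\varphi$ is a continuous nondecreasing function of the differences $u_k-u_j$, $k\in V$, and $j$ is its owner. System (3) is monotone. Every monotone system has two properties.

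**(M1)** Lowering labels other than that of its owner preserves an inequality.

**(M2)** If $u,u'$ are solutions and $t\in\mathbb R$, then $w=\min\{u,u'+t\mathbf 1\}$ is a solution.

For (M2), consider an inequality with owner $j$. If $w_j=u_j$, then $w_k-w_j\le u_k-u_j$ for all $k$. Otherwise $w_k-w_j\le u'_k-u'_j$ for all $k$.

**Proposition 2**

1. *$\mathcal T(\epsilon)$ is nonempty if and only if $S(\epsilon)$ is nonempty.*
2. *In that case $S(\epsilon)$ has a least element $u^*$, and $T^*=N(u^*)$ belongs to $\mathcal T(\epsilon)$. Among all demands in $\mathcal T(\epsilon)$, it simultaneously minimizes every travel time $u_j(T)$ and the total number of trips.*
3. *$\mathcal T(\epsilon)$ is path connected. In particular, a strict local minimizer of (2) is its unique global minimizer.*

The relaxation at the junctions is therefore exact. This is the only place where Assumption Z enters the exact algorithms.

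## 4 A globally convergent active set method

Suppose that the $c_a$ are piecewise linear and all data are rational. Fix $\epsilon$, and let $U>0$ exceed all components of $u^*$ whenever $u^*$ exists. The proof of Theorem 7 provides such a number of polynomial encoding length.

To obtain a feasible starting point, we omit the inequalities owned by $o$ and excuse a node from its inequalities when its label reaches $U$:

$$
\begin{array}{ll}
\min & \sum_j u_j\\
\text{s.t.} & \min\{\varphi(u),\;U+u_o-u_j\}\le0\quad\text{for each inequality }\varphi\le0\text{ of (3) with owner }j\ne o,\\
& u_o=0 .
\end{array} \tag{4}
$$

These inequalities again form a monotone system. With auxiliary variables for the minima and breakpoints, as in Section 6 of [17], problem (4) is a linear program with complementarity constraints. Its feasible set is a finite union of polyhedra, which we call *pieces*. A piece is obtained by choosing one linear segment of each $g_a$ and one argument of each minimum.

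Write $\mathbf 1_X$ for the indicator vector of a set $X$ of nodes. The method starts with $u_j=U$ for all $j\neq o$ and repeats the following steps.

1. Set $X=V\setminus\{o\}$. As long as some $j\in X$ owns an inequality of (4) that is violated at $u-t\mathbf 1_X$ for all small $t>0$, remove $j$ from $X$.
2. If $X$ is empty, stop.
3. Choose a piece that contains $u-t\mathbf 1_X$ for all small $t>0$. Replace $u$ by a vertex of this piece that minimizes $\sum_j u_j$.

**Proposition 3** *Suppose that the travel times are piecewise linear.*

1. *Problem (4) has exactly one local minimizer $\bar u$.*
2. *The method stops at $\bar u$ after finitely many iterations, each of which takes polynomial time.*
3. *If $\bar u$ satisfies (3), then $\bar u=u^*$. Otherwise $\mathcal T(\epsilon)$ is empty.*

Bisection on $\epsilon$, as in the proof of Theorem 7, turns this into an exact method for (2).

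The method moves between pieces like the one in Section 5.1 of [17], but Step 1 replaces the test on the signs of the multipliers. For this reason no constraint qualification is needed. The method is a form of strategy iteration [12], and a related local test for least fixed points appears in [1]. We claim no polynomial bound on the number of iterations.

### 4.1 Approximate solutions by raising labels

For moderate accuracy a form of value iteration suffices, and the travel times need not be piecewise linear. Fix $\eta>0$ and start from $u=0$. As long as some $j\ne o$ owns an inequality of (3) that is violated at $u+\eta\mathbf 1_{\{j\}}$, increase $u_j$ by $\eta$.

**Proposition 4** *Suppose that $c_a(0)\ge1/\Lambda$ and that all difference quotients of the $c_a$ lie in $[1/\Lambda,\Lambda]$. Let $\eta<1/\Lambda$, and let $\omega$ be the largest weight in (2).*

1. *If $\mathcal T(\epsilon)$ is nonempty, the iterates never exceed $u^*$. The procedure then stops after at most $\sum_ju^*_j/\eta$ steps, at a point that satisfies the inequalities owned by $o$.*
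2. *Whenever it stops at such a point $u$, the demand $T=\max\{N(u),b\}$ is admissible and $d(T)\le\epsilon+4nm\Lambda^2\omega\eta$.*

If $U$ bounds the travel times of some optimal demand, a run can be abandoned as soon as a label exceeds $U$. Bisection then approximates the global optimum to any additive error. Each run takes a number of steps that is polynomial in $n,m,\Lambda,\omega,U$ and the reciprocal of the error.

## 5 The equivalence with stochastic games

A *simple stochastic game* is played by moving a token in a directed graph with two sinks, labelled 0 and 1. Every other vertex has two successors and belongs to a player Max, to a player Min, or to a fair coin. The *value* of a vertex is the probability of reaching sink 1 under optimal play. The problem SSG asks whether a given vertex has value greater than $1/2$.

In a *stochastic mean payoff game* the play continues forever. Chance vertices have arbitrary rational transition probabilities and rewards, and Max receives the long-run average reward.

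We use the following results. Reductions are polynomial-time Turing reductions, and numbers are encoded in binary.

**(G1)** SSG is in NP ∩ coNP. It reduces to the case of *stopping* games, which reach a sink with probability one under all strategies. Both players have optimal pure stationary strategies. The value of a vertex is the maximum, minimum or average of the values of its successors, according to its type [9].

**(G2)** If the payoff of a stochastic mean payoff game is the lower limit of the expected average rewards, both players have pure stationary strategies that are optimal from every vertex [13]. Computing the values reduces to SSG [4].

**(G3)** If the payoff is the expectation of the lower limit of the average rewards, and the rewards are integers, the vertices of nonnegative value can be found deterministically in $2^{O((\log \ell)^2)}$ bit operations, where $\ell$ is the input length [15].

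Only the quasi-polynomial time bounds below depend on the preprint result (G3).

### 5.1 From networks to games

A *monotone circuit* is a straight-line program that starts from real inputs and rational constants. Its operations, or *gates*, are $\min\{x,y\}$, $\max\{x,y\}$ and $\lambda x+\mu y$ with rational $\lambda,\mu\ge0$.

Up to a constant, a continuous nondecreasing piecewise linear function of $s$ is a nonnegative combination of truncations of $s$ to intervals. For piecewise linear travel times, each left-hand side in (3) is therefore computed by a small monotone circuit from the differences $u_k-u_j$, where $j$ is the owner.

**Proposition 5** *From a monotone system given by monotone circuits one can construct, in polynomial time, a stochastic mean payoff game with integer rewards such that the system is solvable if and only if all vertices have nonnegative value. This holds for both payoffs in (G2) and (G3).*

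### 5.2 From games to networks

In the following construction all nodes other than $o$ are zones, $b=0$, and every travel time has the form $t_a+f_a$. The free-flow time $t_a$ is 1 unless stated otherwise.

A real variable $x_v$ is represented by a node $v$ and an arc $(o,v)$, through $u_v=R+x_v$. Here $R$ is a large integer. A count of $R-1+\xi$ on $(o,v)$ fixes $x_v=\xi$.

An inequality is represented by a *gadget*. It has a target variable $v$, a list $I$ of one or two input variables, and parameters $\sigma\in(0,1]$ and $\gamma\in(0,2]$. It consists of two new nodes $p,q$ and the following arcs:

- an uncounted arc $(w,p)$ for each $w\in I$;
- an arc $(p,q)$ with count $\gamma$;
- an arc $(v,q)$ with free-flow time $2+\sigma$ and count $\gamma$.

If the counts are met, both counted arcs are used, so $u_p=u_v+1+\sigma$. The flow on $(w,p)$ is then $(x_v-x_w+\sigma)^+$, and nonnegativity of the demand at $p$ means

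$$\sum_{w\in I}(x_v-x_w+\sigma)^+\ge\gamma . \tag{5}$$

We need three choices of the parameters.

| Gadget | $I$ | $\sigma$ | $\gamma$ | Meaning of (5) |
|---|---|---|---|---|
| comparison | $w$ | $1$ | $1$ | $x_v\ge x_w$ |
| average | $w,w'$ | $1$ | $2$ | $x_v\ge\frac12(x_w+x_{w'})$, for variables in $[0,1]$ |
| minimum | $w,w'$ | $\delta$ | $\delta$ | follows from $x_v\ge\min\{x_w,x_{w'}\}$ and implies $x_v\ge\min\{x_w,x_{w'}\}-\delta/2$ |

**Proposition 6** *SSG reduces to the consistency problem with $\epsilon=0$. This holds even if all nodes other than $o$ are zones, $b=0$, no travel times are observed, all travel times are affine with slope one, and the network is acyclic with at most three arcs on any path.*

Propositions 2, 5 and 6 lead to the main result.

**Theorem 7** *Consider single-origin networks with strictly increasing piecewise linear travel times and rational data that satisfy Assumption Z.*

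1. *The consistency problem, the computation of an exact global minimizer of (2), and SSG are polynomially equivalent.*
2. *The consistency problem is in NP ∩ coNP.*
3. *By (G3), an exact global minimizer of (2) can be computed in time $2^{O((\log \ell)^2)}$, where $\ell$ is the input length.*

### 5.3 The limits of the result

**Proposition 8** *Each of the following problems is NP-hard, even for affine travel times with slope one, $b=0$ and no observed travel times.*

1. *Deciding whether given counts can be met exactly, when there is one origin and exactly one junction, which is the head of a counted arc.*
2. *Minimizing $\sum_{a\in\hat A}\alpha_a|f_a(T)-\hat f_a|^r$, for $r=1$ or $r=2$, when there is one origin and no junction.*
3. *Deciding whether given counts can be met exactly, when there are two origins and each may send trips to every node that it can reach.*

By the first statement, a single upper bound on a demand can already make the problem NP-hard. This is why (2) contains no two-sided prior estimate of the demand.

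## 6 Nonlinear travel times

The travel time functions used in practice are often of the form

$$c_a(f_a)=t_a+\kappa_af_a^{\,p_a}, \tag{6}$$

with $p_a=4$ a common choice. An explicit piecewise linear approximation that is accurate to $L$ bits needs exponentially many segments. Proposition 5, however, only requires a small monotone circuit, and such a circuit can have exponentially many segments. The next lemma uses a monotone variant of the halving construction of Ben-Tal and Nemirovski [7].

**Lemma 9** *Given a rational $\theta\in[\theta_0,1)$, where $\theta_0>0$ is fixed, and positive integers $M,k$, one can construct a monotone circuit in time polynomial in $M$, $k$ and the encoding length of $\theta$, whose function $\psi$ is positive, strictly increasing and unbounded on $[0,\infty)$ and satisfies*

$$|\ln\psi(x)-\theta\ln x|\le2^{-k}\qquad\text{whenever }|\ln x|\le M .$$

**Theorem 10** *Consider single-origin networks that satisfy Assumption Z, with rational data and travel times (6), where $t_a,\kappa_a>0$ and $1\le p_a\le\bar p$ for a fixed $\bar p$. Suppose that every arc leaving $o$ is counted. Given an oracle for SSG, an admissible rational demand $T$ with*

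$$d(T)\le\inf_{T'\text{ admissible}} d(T')+2^{-L}$$

*can be computed in time polynomial in $L$ and the input length $\ell$. By (G3), it can be computed without an oracle in time $2^{O((\log(\ell+L))^2)}$.*

The counts at the origin only serve to bound the total demand. Their weights may be as small as one likes.

## 7 Conclusions and extensions

For one origin, the maximum norm and strictly increasing piecewise linear travel times, demand estimation under Assumption Z has the complexity of simple stochastic games. For a fixed tolerance it can be written as a linear program with complementarity constraints that has a single local minimizer. In this setting the active set approach of [17] needs no branch-and-bound.

The same tools measure what the counts leave undetermined. Suppose that the travel times are piecewise linear and there are no junctions. An upper or lower bound on any arc flow is then one more inequality of type (3c) or (3d). The bisection in the proof of Theorem 7 therefore gives the exact range of every arc flow over $\mathcal T(\epsilon)$. Since demand and arc flows determine each other, this also decides whether the data identify the demand uniquely.

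We have not treated travel times with constant segments, for which the equilibrium arc flow need not be unique. The function proposed in Section 6 of [17] has such a segment and a hard capacity, and it is covered only after both are replaced by segments of positive finite slope.

## 8 Appendix: Proofs

**Proof of Lemma 1.** If $u=u(T)$, then (1) gives $f_a(T)=g_a(u_j-u_i)$, and hence $N(u)=T$. The last arc of a shortest path to $j$ satisfies $u_j=u_i+c_a(f_a)\ge u_i+c_a(0)$.

Conversely, put $f_a=g_a(u_j-u_i)$. Then

$$c_a(f_a)=\max\{c_a(0),\,u_j-u_i\}. \tag{7}$$

So $c_a(f_a)\ge u_j-u_i$, with equality on every used arc and on at least one arc entering each $j\ne o$. Labels increase strictly along arcs with equality, so tracing such arcs backwards leads to $o$. Hence $u_j$ is the minimal travel time to $j$. The used arcs form an acyclic graph. The flow $f$ therefore decomposes into paths from $o$ that carry the demand $T$, and all of them are shortest paths. □

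**Proof of Proposition 2.** By Lemma 1, $T\in\mathcal T(\epsilon)$ implies $u(T)\in S(\epsilon)$.

Suppose that $S(\epsilon)$ is nonempty. It is closed, and tracing (3b) backwards shows that its elements are nonnegative. Hence $\sum_ju_j$ attains its minimum on $S(\epsilon)$ at some $u^*$. By (M2), $u^*$ is the least element.

Let $j$ be a junction and suppose that $N_j(u^*)>b_j$. Then some arc entering $j$ has positive flow, so both (3a) and (3b) are strict at $j$. By Assumption Z, $j$ owns no other inequality. By (M1) we could lower $u_j^*$ slightly, which is a contradiction. Thus $T^*=N(u^*)$ is admissible. Lemma 1 gives $u^*=u(T^*)$, and (3c)–(3f) give $d(T^*)\le\epsilon$. The total demand equals $\sum_{a=(o,j)}g_a(u_j)$, which is nondecreasing in $u$. This proves statements 1 and 2.

For $u\in S(\epsilon)$ let $P(u)$ be the least element of $S(\epsilon)$ among those that agree with $u$ at all zones. The preceding arguments show that $P(u)$ exists and that $N(P(u))\in\mathcal T(\epsilon)$. If $\|u-u'\|_\infty\le t$, then $\min\{u,P(u')+t\mathbf 1\}$ lies in $S(\epsilon)$ and agrees with $u$ at the zones. Hence $P(u)\le P(u')+t\mathbf 1$, and by symmetry $P$ is continuous.

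Let $T\in\mathcal T(\epsilon)$, $u=u(T)$ and $v=P(u)$. The labels $u,v$ agree at the origin and the zones, and their net inflows agree at the junctions. Therefore

$$0=\sum_{j\ne o}(N_j(u)-N_j(v))(u_j-v_j)=\sum_{a=(i,j)}\big(g_a(u_j-u_i)-g_a(v_j-v_i)\big)\big((u_j-u_i)-(v_j-v_i)\big).$$

Each term on the right is nonnegative, and it is positive if the two flows differ. Hence $N(P(u))=T$.

Now let $T,T'\in\mathcal T(\epsilon)$ have labels $u,u'$. The curve

$$t\mapsto N\big(P(\min\{u,u'+t\mathbf 1\})\big),\qquad t\ge0,$$

lies in $\mathcal T(\epsilon)$ and equals $T$ for large $t$. Its value at $t=0$ is symmetric in $T$ and $T'$, so $\mathcal T(\epsilon)$ is path connected. A strict local minimizer $T$ is an isolated point of $\mathcal T(d(T))$, and hence its only point. □

**Proof of Proposition 3.** At a feasible point of (4), tracing (3b) backwards ends at $o$ or at a node with label at least $U$. Feasible points are therefore nonnegative. As before, there is a least feasible point $\bar u$, and it is the global minimizer.

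Let $u\ne\bar u$ be feasible. Let $\tau=\max_j(u_j-\bar u_j)>0$, and let $X^*$ be the set of nodes at which this maximum is attained. Then $o\notin X^*$, and for small $t>0$

$$u-t\mathbf 1_{X^*}=\min\{u,\ \bar u+(\tau-t)\mathbf 1\}.$$

This point is feasible by (M2). Hence $u$ is not a local minimizer, which proves statement 1.

As long as $X\supseteq X^*$, property (M1) shows that the inequalities owned by nodes of $X^*$ hold at $u-t\mathbf 1_X$ for small $t$. Step 1 therefore never removes a node of $X^*$, and the method does not stop at $u$.

The constraint functions are piecewise linear in $t$. Each inequality thus either holds for all small $t>0$ or fails for all small $t>0$. If Step 1 ends with $X\neq\emptyset$, the inequalities owned by nodes of $X$ hold by construction, and the others hold by (M1). So Step 3 is well defined and strictly decreases the objective. No piece is chosen twice, and the method stops, necessarily at $\bar u$. The tests and the choice of the piece require only values and one-sided derivatives, and Step 3 solves a linear program of polynomial size. This proves statement 2.

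If $S(\epsilon)$ is nonempty, then $u^*$ is feasible for (4), so $\bar u\le u^*<U\mathbf 1$. Hence $\bar u$ satisfies the inequalities of (3) that are not owned by $o$. It satisfies the others by (M1). Thus $\bar u=u^*$, and statement 3 follows from Proposition 2. □

**Proof of Proposition 4.** Suppose that $u\le u^*$. If $u_j+\eta\ge u^*_j$, then $u_k-(u_j+\eta)\le u_k^*-u_j^*$ for all $k\ne j$, so $u_j$ is not raised. The bound $u\le u^*$ is therefore preserved. Statement 1 follows with (M1).

At a junction $j$ we have $N_j(u)\le b_j$ throughout. This is true at $u=0$, and raising another label does not increase $N_j$. After $u_j$ itself is raised, either (3a) is violated, or (3b) is violated and $j$ has no inflow. Hence $T$ is admissible.

At termination, (3a) is violated by at most $\Lambda\eta$ times the degree of $j$. Inequalities (3c) and (3d) are violated by at most $\Lambda\eta$, and the remaining ones by at most $\eta$. In particular, $\|T-N(u)\|_1\le2m\Lambda\eta$.

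Put $f_a=g_a(u_j-u_i)$ and orient each arc so that the difference $f(T)-f$ is nonnegative on it. Where this difference is positive, $u(T)-u$ increases strictly along the oriented arc. The difference is thus an acyclic flow with net inflows $T-N(u)\ge0$, and so

$$|f_a(T)-f_a|\le2m\Lambda\eta .$$

Each $j\ne o$ has an entering arc with $u_j-u_i\ge c_a(0)-\eta>0$. By (7), the minimal travel time to $j$ under the flow $f$ lies between $u_j$ and $u_j+n\eta$. Passing to $f(T)$ changes each arc time by at most $2m\Lambda^2\eta$. Hence $|u_j(T)-u_j|\le n(1+2m\Lambda^2)\eta$. Adding the violations of (3c)–(3f) gives the bound on $d(T)$. □

**Proof of Proposition 5.** Consider an inequality with owner $j$. For each value $\varphi$ computed in its circuit we choose an integer $K\ge1$ and express $X=u_j+\varphi/K$ through minima, maxima, convex combinations and additions of constants.

- For an input $u_k-u_j$ take $K=1$ and $X=u_k$. For a constant $r$ take $K=1$ and $X=u_j+r$.
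- For $\varphi=\lambda\varphi_1+\mu\varphi_2$ take $K=\max\{1,\lceil\lambda K_1+\mu K_2\rceil\}$. Then $X$ is the convex combination of $X_1,X_2,u_j$ with weights $\lambda K_1/K$, $\mu K_2/K$ and the remainder.
- For a minimum or maximum take $K=\max\{K_1,K_2\}$. Then $X$ is the minimum or maximum of $(K_i/K)X_i+(1-K_i/K)u_j$, $i=1,2$.

All these numbers have polynomial encoding length. At the output gate, $\varphi\le0$ is equivalent to $u_j\ge X$.

Combine the inequalities owned by $j$ by taking a maximum, and use $u_j\ge u_j$ if there are none. Introduce a variable for each intermediate expression, and require it to be at least the result of its operation. All operations are nondecreasing, so solvability is unaffected. After changing the signs of all variables, we have a system with exactly one inequality for each variable $z_v$, of one of the forms

$$z_v\le\max_{w\in W_v}z_w,\qquad z_v\le\min_{w\in W_v}z_w,\qquad z_v\le r_v+\sum_wp_{vw}z_w, \tag{8}$$

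where $(p_{vw})_w$ is a probability vector. Read these as Max vertices, Min vertices, and chance vertices with reward $r_v$. The players' vertices have reward zero. Scaling $z$ makes the rewards integers.

It remains to show that (8) is solvable if and only if all values are nonnegative. This criterion is known, cf. [3, 8], and we include the argument.

Let $z$ solve (8), and let Max always choose a successor with the largest $z_w$. Against any strategy of Min, the accumulated reward plus the value of $z$ at the current vertex is a submartingale with bounded increments. By the strong law for martingales, the lower limit of the average reward is almost surely nonnegative. All values are therefore nonnegative for the payoff in (G3). By Fatou's lemma, nonnegative values for that payoff imply nonnegative values for the payoff in (G2).

Finally, suppose that all values are nonnegative for the payoff in (G2). Fix an optimal pure stationary strategy of Max, and replace each maximum in (8) by the chosen term. The result is a linear system with one inequality for each remaining move. If it were unsolvable, Farkas' lemma would give a probability distribution on these moves that is stationary and has negative mean reward. Let Min randomize in proportion to this distribution. In the resulting finite Markov chain the long-run expected reward is negative from some vertex, a contradiction. So the linear system, and hence (8), is solvable. □

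**Proof of Proposition 6.** We first note that the gadgets impose nothing beyond (5). Let values $x_v\in[0,1]$ satisfy (5) for all gadgets and agree with the fixed variables. Put

$$u_v=R+x_v,\qquad u_p=u_v+1+\sigma,\qquad u_q=u_p+1+\gamma,$$

where in the last two equations $v$ is the target of the gadget. These labels meet all counts and give every node other than $o$ a positive inflow. The net inflows at $p$ and $q$ are nonnegative. A variable node receives at least $R-1$ and sends at most 2 along each outgoing arc. Its net inflow is thus nonnegative once $R-1$ is at least twice the largest outdegree of a variable node. By Lemma 1 the labels belong to an admissible demand.

Take a stopping game with $\nu$ vertices and a start vertex $s$, and put $\delta=16^{-\nu}$. Introduce a variable for each vertex and a further variable $h$. Fix $x_0=0$ and $x_1=1$ at the sinks, and fix $x_h=1/2$. Use comparison gadgets to impose $x_0\le x_v\le x_1$ for all other vertices $v$, and $x_s\le x_h$. For each vertex $v$ that is not a sink, add gadgets with target $v$ and its successors as inputs:

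- two comparison gadgets at a Max vertex;
- an average gadget at a coin vertex;
- a minimum gadget at a Min vertex.

If $s$ has value at most $1/2$, the vector of values satisfies all these constraints, and the counts can be met.

Conversely, suppose that the counts are met, with variables $x$. Let Max use an optimal pure stationary strategy, and let Min choose a successor with the smaller $x_w$. In each step the expected value of $x$ at the token increases by at most $\delta/2$. From any vertex a sink is reached within $\nu$ steps with probability at least $2^{-\nu}$, so the expected duration is at most $\nu2^\nu$. Hence

$$\operatorname{val}(s)\le\Pr(\text{sink 1 is reached})\le x_s+\tfrac12\delta\nu2^\nu<\tfrac12+\tfrac12\,4^{-\nu}.$$

Under a pair of optimal pure stationary strategies, the values solve a nonsingular integer linear system whose matrix rows have $l_1$-norm at most 4. By Cramer's rule and Hadamard's inequality their denominators are at most $4^\nu$. Thus $\operatorname{val}(s)\le1/2$. □

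**Proof of Theorem 7.** By Propositions 2 and 5, the consistency problem reduces to testing whether all values of a stochastic mean payoff game are nonnegative. By (G2) it reduces to SSG. Proposition 6 reduces SSG to the consistency problem with $\epsilon=0$.

The latter reduces to the estimation problem. Indeed, for the affine travel times of Proposition 6, the value $d(T)$ of a given minimizer is found by solving a convex quadratic program.

It remains to solve the estimation problem with polynomially many applications of Proposition 5. Consider the pairs $(u,\epsilon)$ with $\epsilon\ge0$ and $u\in S(\epsilon)$. This set is nonempty, because $b$ is admissible. Introduce a variable for each gate, and fix which argument attains each minimum or maximum. This exhibits the set as a finite union of projections of polyhedra, each with a description of polynomial length.

The least feasible tolerance $\epsilon^*$ is therefore attained. It is the optimal value of a linear program of polynomial size, so its numerator and denominator obey an a priori bound of polynomial length. Bisection and continued fractions determine it exactly [18].

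For the same reason, each component of the least element of $S(\epsilon)$ has encoding length polynomial in that of the data and $\epsilon$. For $\epsilon=\epsilon^*$ we find $u_j^*$ by bisection on $t$ in the additional inequality $u_j-u_o-t\le0$. This inequality is owned by $o$ and keeps the system monotone. By Proposition 2, $N(u^*)$ is a global minimizer of (2). This proves statement 1.

Statement 2 follows from (G1), since NP ∩ coNP is closed under polynomial-time Turing reductions. Statement 3 follows by applying (G3) to each of the polynomially many games. □

Notice that the reduction of the estimation problem to games only requires the functions $g_a$ to be given by monotone circuits. A circuit for $s\mapsto-g_a(-s)$, which occurs in (3a) and (3c), is obtained by exchanging minima and maxima and negating the constants.

**Proof of Proposition 8.** We reduce from the question whether a graph $H$ with vertices $v_1,\dots,v_\nu$ has an independent set of size $k$, where $1\le k\le\nu$. Put $\delta=1/(5\nu)$.

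Use the construction of Section 5.2 with two nodes $z,z'$ whose variables are fixed at 0 and 1, and with a node $v_i$ and variable $x_i$ for each vertex. Comparison gadgets impose $0\le x_i\le1$. For each edge of $H$, add a minimum gadget with target $z$ and the two ends of the edge as inputs. Choose $R>k+1$ large enough to allow also for the arcs added below.

The indicator vector of an independent set satisfies all gadgets. Conversely, if $x$ satisfies them, the vertices with $x_i>\delta/2$ are independent. If in addition $\sum_ix_i\ge k$, there are at least $k-1/10$, and hence at least $k$, such vertices.

*Statement 1.* Add a junction $y$, an arc $(o,y)$ with free-flow time $R-1-k$ and count $k$, and uncounted arcs $(y,v_i)$. If the count is met, then $u_y=R-1$ and the flow on $(y,v_i)$ is $x_i$. Zero demand at $y$ means $\sum_ix_i=k$. So the counts can be met if and only if the independent set exists.

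*Statement 2.* Add a count $R$ with weight 1 on each arc $(o,v_i)$. Give all other counts the weight $\nu(3/\delta)^r$. An independent set of size $k$ yields the objective value $\nu-k$.

Conversely, suppose that the objective value is at most $\nu-k$. The heavily weighted counts are then met up to $\delta/3$. In the gadget of an edge both counted arcs are still used, so $u_p\le R+1+2\delta$. Since $p$ has positive inflow, one end of the edge has $x_i<2\delta$. The vertices with $x_i<2\delta$ thus form a vertex cover $C$, and

$$\nu-k\ge(1-2\delta)^r|C|\ge|C|-\tfrac45 .$$

Hence $|C|\le\nu-k$, and the complement of $C$ contains the required independent set.

*Statement 3.* Add a second origin $o'$, nodes $y_1,\dots,y_\nu$, and uncounted arcs $a_i=(v_i,y_i)$. Add the following arcs, each with count 1:

- the arcs $(o,y_i)$, with free-flow time $R+2$;
- the $\nu+1$ *chain arcs* $(o',v_1),(y_1,v_2),\dots,(y_{\nu-1},v_\nu),(y_\nu,z)$;
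- an arc $(o',z)$, with free-flow time $5\nu+1-k$;
- an arc $(o',q)$ for each gadget.

Suppose that the counts are met, and define $u$ and $x$ by the minimal travel times from $o$. The direct arc from $o'$ to a node $q$ takes time 2, and every other route from $o'$ to $q$ takes longer. The two counted arcs of each gadget therefore carry only trips from $o$. The flow from $o$ on an arc $(w,p)$ is at most $(u_p-u_w-1)^+$, so (5) still holds.

We have $u_{y_i}=R+3$, which exceeds the label of every variable node. Hence the chain arcs carry only trips from $o'$. These trips can reach $y_i$ only through $a_i$. All arcs of the path $o',v_1,y_1,\dots,v_\nu,y_\nu,z$ are thus used by $o'$, and its travel time equals that of the arc $(o',z)$. The time on $a_i$ is at least $u_{y_i}-u_{v_i}=3-x_i$. Therefore

$$5\nu+2-k\ge2(\nu+1)+\sum_i(3-x_i),$$

that is, $\sum_ix_i\ge k$.

Conversely, let $x$ be the indicator vector of an independent set of size $k$. Let $o$ use the flows from the proof of Proposition 6, and in addition one unit on each $(o,y_i)$ and $1-x_i$ units on $a_i$. Let $o'$ send one unit along the path above and one unit along each of the arcs $(o',z)$ and $(o',q)$. The time on $a_i$ is then $3-x_i$, every used route is shortest, and all counts are met. □

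**Proof of Lemma 9.** We first approximate $\sqrt{xy}$ for $|\ln x|,|\ln y|\le M+1$. Put

$$l(s)=\tfrac12(e^sx+e^{-s}y)=\sqrt{xy}\,\cosh(s-s^*),\qquad s^*=\tfrac12\ln(y/x).$$

Then $|s^*|\le M+1$. Suppose that two gates hold the values of $l$ at the ends of an interval $[s-h,s+h]$ containing $s^*$, in either order. Their minimum is the value at the end nearer to $s^*$. Their sum divided by $2\cosh h$ is $l(s)$. These two new gates therefore hold the values of $l$ at the ends of an interval of half the length that again contains $s^*$. The coefficients depend only on $h$.

Start from $l(\pm(M+1))$. After $r$ halvings, either gate lies between $\sqrt{xy}$ and $\sqrt{xy}\cosh((M+1)2^{1-r})$. Rounding all coefficients to positive rationals with logarithmic error at most $\rho$ changes the logarithm of the output by at most $(r+1)\rho$. A circuit of polynomial size thus computes $\sqrt{xy}$ with logarithmic error at most $2^{-k-2}$. It is piecewise linear, and all its slopes in both arguments are positive.

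Let $\theta_1,\dots,\theta_J$ be the first binary digits of $\theta$. Choose $J$ so that $M2^{-J}\le2^{-k-1}$ and at least one digit is 1. Put $y_J=1$ and $y_{i-1}=\sqrt{y_ix^{\theta_i}}$, where $x^{\theta_i}$ is either $x$ or 1. Then $\ln y_0=\sum_i\theta_i2^{-i}\ln x$, which differs from $\theta\ln x$ by at most $2^{-k-1}$.

Replace each geometric mean by its circuit. Each stage halves the previous logarithmic error and adds at most $2^{-k-2}$. The accumulated error is therefore at most $2^{-k-1}$, and all arguments remain in the required range. The resulting function $\psi$ has the stated accuracy. It is piecewise linear with positive slopes, and $\psi(0)>0$. □

**Proof of Theorem 10.** If the total demand exceeds $F$, some arc leaving $o$ carries more than $F/m$, whatever the travel time functions are. These arcs are counted. We can therefore choose $F\ge\max\{1,\sum_jb_j\}$, of polynomial encoding length, such that a total demand above $F$ forces an error above $d(b)+1$. If the total demand is at most $F$, all equilibrium arc flows lie in $[0,F]$.

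Arcs with $p_a=1$ are left unchanged. For any other arc take $\psi$ from Lemma 9 with $\theta=1/p_a$, and put

$$\tilde g_a(s)=\max\big\{0,\min\{3^{M+1}x,\ \psi(x)\}\big\},\qquad x=(s-t_a)/\kappa_a .$$

This is a monotone circuit. It vanishes for $s\le t_a$, and it is strictly increasing and unbounded for $s\ge t_a$. It thus belongs to a piecewise linear travel time function $\tilde c_a$. For $|\ln x|\le M$ it equals $\psi(x)$.

Choose $M$ with $e^{M/\bar p-1}>F$. For $f\in[0,F]$ we then have $\tilde c_a(f)=t_a+\kappa_ax$ with $0\le x<e^M$. If $x\ge e^{-M}$, then $|\ln x-p_a\ln f|\le\bar p\,2^{-k}$. Otherwise both $x$ and $f^{p_a}$ are at most $e^{\bar p-M}$. Given $\zeta>0$, we can therefore ensure

$$|\tilde c_a-c_a|\le\zeta\quad\text{on }[0,F]$$

with $M$ and $k$ polynomial in $\ell$ and $\log(1/\zeta)$.

Let $f$ and $\tilde f$ be the equilibrium flows of the two models for the same demand, of total at most $F$. They satisfy $c(f)^\top(\tilde f-f)\ge0$ and $\tilde c(\tilde f)^\top(f-\tilde f)\ge0$. Adding these inequalities gives

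$$\sum_a\kappa_a|f_a-\tilde f_a|^{p_a+1}\le(c(f)-c(\tilde f))^\top(f-\tilde f)\le(\tilde c(\tilde f)-c(\tilde f))^\top(f-\tilde f)\le mF\zeta .$$

The minimal travel times in the two models differ by at most

$$n\Big(\zeta+\max_a\kappa_ap_aF^{p_a-1}|f_a-\tilde f_a|\Big).$$

For some $\zeta$ with $\log(1/\zeta)$ polynomial in $\ell+L$, the errors $d$ and $\tilde d$ of the two models thus differ by at most $2^{-L-1}$ on all demands of total at most $F$.

By the proof of Theorem 7 and the remark following it, an exact rational minimizer $T$ of $\tilde d$ is obtained from polynomially many games of polynomial size. Since $\tilde d(T)\le\tilde d(b)\le d(b)+1$, its total demand is at most $F$. For every admissible $T'$ of total at most $F$,

$$d(T)\le\tilde d(T)+2^{-L-1}\le\tilde d(T')+2^{-L-1}\le d(T')+2^{-L}.$$

All other admissible demands are worse than $b$. The running times follow from (G2) and (G3). □

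## References

[1] A. Adjé, S. Gaubert, and E. Goubault, "Computing the smallest fixed point of order-preserving nonexpansive mappings arising in positive stochastic games and static analysis of programs," *Journal of Mathematical Analysis and Applications* **410**, 227-240 (2014).

[2] M. Akian, S. Gaubert, and A. Guterman, "Tropical polyhedra are equivalent to mean payoff games," *International Journal of Algebra and Computation* **22**, 1250001 (2012).

[3] X. Allamigeon, S. Gaubert, and M. Skomra, "Solving generic nonarchimedean semidefinite programs using stochastic game algorithms," *Journal of Symbolic Computation* **85**, 25-54 (2018).

[4] D. Andersson and P.B. Miltersen, "The complexity of solving stochastic games on graphs," in *Algorithms and Computation (ISAAC 2009)*, Lecture Notes in Computer Science **5878**, 112-121, Springer 2009.

[5] A. Aswani, Z.-J.M. Shen, and A. Siddiq, "Inverse optimization with noisy data," *Operations Research* **66**, 870-892 (2018).

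[6] M. Beckmann, C.B. McGuire, and C.B. Winsten, *Studies in the Economics of Transportation*, Yale University Press 1956.

[7] A. Ben-Tal and A. Nemirovski, "On polyhedral approximations of the second-order cone," *Mathematics of Operations Research* **26**, 193-205 (2001).

[8] M. Bodirsky and M. Mamino, "Tropically convex constraint satisfaction," *Theory of Computing Systems* **62**, 481-509 (2018).

[9] A. Condon, "The complexity of stochastic games," *Information and Computation* **96**, 203-224 (1992).

[10] R.W. Cottle and A.F. Veinott, "Polyhedral sets having a least element," *Mathematical Programming* **3**, 238-249 (1972).

[11] M. Florian and Y. Chen, "A coordinate descent method for the bi-level O-D matrix adjustment problem," *International Transactions in Operational Research* **2**, 165-179 (1995).

[12] A.J. Hoffman and R.M. Karp, "On nonterminating stochastic games," *Management Science* **12**, 359-370 (1966).

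[13] T.M. Liggett and S.A. Lippman, "Stochastic games with perfect information and time average payoff," *SIAM Review* **11**, 604-607 (1969).

[14] S. Nguyen, "Estimating origin-destination matrices from observed flows," in *Transportation Planning Models* (M. Florian, ed.), 363-380, Elsevier 1984.

[15] OpenAI, "Turn-based stochastic mean-payoff games in deterministic quasipolynomial time," preprint, October 2026, github.com/openai/math.

[16] W.C. Rheinboldt, "On M-functions and their application to nonlinear Gauss-Seidel iterations and to network flows," *Journal of Mathematical Analysis and Applications* **32**, 274-307 (1970).

[17] S. Scholtes, "Active set methods for inverse linear complementarity problems," Research Papers in Management Studies 28/1999, Judge Institute of Management Studies, University of Cambridge 1999.

[18] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, Chichester 1986.

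[19] W. Shen and L. Wynter, "A new one-level convex optimization approach for estimating origin-destination demand," *Transportation Research* **46B**, 1535-1555 (2012).

[20] L. Vicente, G. Savard, and J. Júdice, "Descent approaches for quadratic bilevel programming," *Journal of Optimization Theory and Applications* **81**, 379-399 (1994).

[21] H. Yang, T. Sasaki, Y. Iida, and Y. Asakura, "Estimation of origin-destination matrices from link traffic counts on congested networks," *Transportation Research* **26B**, 417-434 (1992).
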